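# Indifference, Indeterminacy, and Instability in Large Random Decision Trees

Claude

*Autonomous unpublished manuscript*

## A Random trees and the three regimes of Coarse Q-learning

Jehiel and Satpathy (2026a) show that Coarse Q-learning (CQL) can end in indifference, in one of several equilibria, or in a cycle. Section E.3 of their Online Appendix obtains all three outcomes by moving one parameter of a rock-paper-scissors (RPS) tree. We ask which outcome occurs in a large tree whose payoffs are drawn at random.

With binary menus the answer is instability: there are very many equilibria, each has many ties, and none is stable. When menu effects are noise around a class mean, we also find the exact thresholds at which the three phenomena appear.

### A.1 The model

There are $n$ classes, forming the set $\mathcal S$. Fix $m\ge2$ and $\kappa>0$. The supported menus are all singletons and all $m$-element subsets of $\mathcal S$. Each singleton is $W_0:=\kappa\binom{n-1}{m-1}$ times as likely as each $m$-menu, so an available class is offered alone with probability $\kappa/(1+\kappa)$. Expected payoffs are drawn once, before learning starts:
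$$\pi_s(\{s\})=u_s+z,\qquad \pi_s(\omega)=\rho u_s+\varepsilon\,\xi_{s,\omega}\quad(|\omega|=m).$$
The $u_s$ and $\xi_{s,\omega}$ are independent standard normal variables, with density $\varphi$ and distribution function $\Phi$. The parameters satisfy $\rho\in[0,1]$, $z\in\mathbb R$ and $\varepsilon>0$.

If $(\rho,z,\varepsilon)=(0,0,1)$, all payoffs are i.i.d. We call $(\rho,z)=(1,0)$ the *centered model*. At $\varepsilon=0$ it is an ordinary bandit problem.

As in the source,
$$\sigma^s_\omega(v)=\frac{e^{\beta v_s}}{\sum_{r\in\omega}e^{\beta v_r}},\qquad \Xi_s(v)=\sum_{\omega\ni s}p(\omega)\sigma^s_\omega(v),\qquad g_s(v)=\frac{\sum_{\omega\ni s}p(\omega)\sigma^s_\omega(v)\pi_s(\omega)}{\Xi_s(v)}.$$
A smooth valuation equilibrium (SVE) is a fixed point of $g$. A limit of SVE as $\beta\to\infty$ is an LSVE; these limits refine the valuation equilibria of Jehiel and Samet (2007). An SVE is *stable* if $Dg-I$ is Hurwitz, and *linearly unstable* if $Dg-I$ has an eigenvalue with positive real part.

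Throughout, $L:=\log n$, and "whp" means with probability tending to one as $n\to\infty$. Constants $C$ may change from line to line. In the phrase "for all large $\beta$", the threshold may depend on the realized tree.

### A.2 Results and earlier work

For fixed $\varepsilon$ and large $\beta$, Propositions 1 and 2 give the following classification of the centered model. The first row holds for every $(\rho,z)$.

| Menu size | Number of SVE | Tied pairs in each LSVE | Limiting probability that a stable SVE exists |
|---|---|---|---|
| $m=2$ | at least $2^{n^{1-o(1)}}$ | at least $n^{1-o(1)}$ | $0$ |
| $m=3$ | $e^{\Theta(\sqrt n)}$ | at least of order $\sqrt n$ | strictly between $0$ and $1$ |
| $m=4$ | $3^M$, with $M$ Poisson | Poisson, in the stable ones | $1$ |
| $m\ge5$ | $1$ | none | $1$ |

Proposition 3 transfers the classification to the stochastic learner who averages her past rewards. Whp the tree is such that she almost surely fails to converge if $m=2$, and almost surely converges if $m\ge4$.

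The instability results we know for CQL concern small, designed environments. Jehiel and Satpathy (2026b) construct an open set of three-class trees with almost sure cycling, and Satpathy (2026) constructs cycles in Markov decision problems. Neither addresses how likely instability is.

Asking about stability in a large random system goes back to May (1972), and for learning in games to Galla and Farmer (2013). The idea of excluding equilibria through a small random *witness* comes from Daskalakis, Dimakis and Mossel (2011), who use matching pennies in sparse graphical games. Here every class competes with every other, and mixed equilibria must be handled too. The main task is to show that a witness is isolated in all equilibria at once.

Our results require Gaussian payoffs and a fixed share of singleton menus. The classes responsible for instability have nearly equal valuations, so we make no claim about the size of fluctuations or of welfare losses.

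## B Instability with binary menus

This section treats $m=2$. The conclusion covers both the synchronous dynamics and the calendar-time asynchronous dynamics of the Online Appendix.

**Proposition 1** (Typical instability)**.** *Let $m=2$, and fix $\kappa,\rho,z,\varepsilon$ and $\tau>0$. Whp the following hold for every $\beta\ge n^2$.*

*(i) At every SVE, both $Dg-I$ and $\operatorname{diag}(\Xi)(Dg-I)$ have at least $n^{1-\tau}$ eigenvalues with positive real part.*

*(ii) At every SVE, at least $n^{1-\tau}$ disjoint binary menus have choice probabilities in $[0.1,0.9]$.*

*(iii) There are at least $2^{n^{1-\tau}}$ SVE.*

*Proof.* Fix a small $\theta>0$, on which the constants $C$ do not depend. Put
$$c_*:=\sqrt{2\theta L},\qquad w:=L^3/n,\qquad \alpha:=\frac{\kappa+\rho}{\kappa+1},\qquad z_0:=\frac{\kappa z}{\kappa+1}.$$
Write $\pi_{sr},\xi_{sr},\sigma_{sr}$ for the quantities attached to class $s$ in menu $\{s,r\}$. For weights $x\in[0,1]^{\mathcal S\setminus\{s\}}$, let
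$$V_s(x):=\frac{W_0(u_s+z)+\sum_r x_r\pi_{sr}}{W_0+\sum_r x_r},\qquad\text{so that}\qquad \frac{\partial V_s}{\partial x_r}=\frac{\pi_{sr}-V_s}{W_0+\sum_t x_t}.\tag{1}$$
Then $g_s(v)=V_s((\sigma_{sr}(v))_r)$. Write $V_s[B]$ for the value at $x_r=\mathbf 1\{r\notin B\}$, which is the payoff of $s$ when it loses exactly to $B$.

*Step 1: Typical noise.* Whp, for all $s\neq r$,
$$|\xi_{sr}|\le3\sqrt L,\qquad \sum_r|\xi_{sr}|\le n,\qquad \Big|\sum_r\xi_{sr}\Big|\le L\sqrt n .$$
Then $V_s(x)$ is affine in $u_s$, with slope in $[\alpha,1]$ and intercept bounded by $C$. Also $V_s[\emptyset]=\alpha u_s+z_0+o(1)$, and
$$|V_s(x)-V_s(x')|\le \frac Ln\|x-x'\|_1\qquad\text{if }|u_s|\le L^{2/3}.\tag{2}$$

Number the members of each pair or triple in increasing order. For a pair, put $b^*_{12}=b^*_{21}=1$. For a triple, take the RPS pattern
$$b^*_{12}=b^*_{23}=b^*_{31}=2,\qquad b^*_{21}=b^*_{32}=b^*_{13}=-1.$$
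Let $u_*:=(c_*-z_0)/\alpha$. A pair or triple $T$ *matches* if
$$|\rho u_*+\varepsilon\xi_{sr}-c_*-b^*_{sr}|\le1/L\qquad\text{for all distinct }s,r\in T.$$
This has probability at least $n^{-C\theta}$.

Fix a set of at least $n/2$ classes and $k\in\{2,3\}$. The number of matching $k$-subsets has mean $\mu\ge n^{k-C\theta}$. For $k=2$ the indicators are independent, so the number is below $\mu/2$ with probability at most $e^{-\mu/8}$.

For $k=3$, group the triples by the sum of their labels modulo $n$. Triples in one group share no pair, so their indicators are independent. Hölder's inequality applied to the exponential moment, as in Janson (2004), gives the bound $e^{-\mu/(8n)}$.

For small $\theta$ both bounds are $o(2^{-n})$. Hence whp every set of at least $n/2$ classes contains at least $n^{k-C\theta}$ matching $k$-subsets. We fix $\xi$ with all these properties.

*Step 2: A downward scan produces witnesses.* Let $c_j:=3\sqrt L-jw$ and $B_0:=\emptyset$, and define
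$$B_j:=B_{j-1}\cup\{s\notin B_{j-1}:V_s[B_{j-1}]>c_j\}.$$
Let $j(s)$ be the step at which $s$ enters, and let $J$ be the last index with $c_J\ge c_*-1$. Whp $\max_s|u_s|\le2\sqrt L$, so $B_1=\emptyset$. Call a step *small* if at most $L$ classes enter.

Let $2\le j\le J$. Given $B_1,\dots,B_{j-1}$, the remaining $u_s$ are independent standard normals, each conditioned to lie below a positive threshold. Suppose step $j-1$ was small. An entrant at step $j$ has $c_*-C\le u_s\le C\sqrt L$, and by (2) it has $V_s[B_{j-1}]\in(c_j,c_j+2w]$. The expected number of entrants is therefore at most
$$Cnw\,\varphi(c_*-C)\le n^{-\theta/2}.$$
So step $j$ is empty with probability $1-o(1)$, and small with probability at least $1-n^{-\theta L/2}$. Whp all steps up to $J$ are small, and they remove at most $JL=o(n)$ classes.

Divide the steps with $c_j\in[c_*-1/L,c_*]$ into runs of seven. There are at least $n/(8L^4)$ runs. A run with middle step $j$ yields a *witness* $T$ if its other six steps are empty and the entrants at step $j$ form a matching set $T$ with
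$$c_j<V_s[B_{j-1}]\le c_j+\frac1{nL}\qquad(s\in T).\tag{3}$$

If the earlier steps were small, (3) is compatible with the conditioning. Indeed, for $i<j$, (2) gives $V_s[B_{i-1}]\le c_j+1/(nL)+(j-i)L^2/n\le c_i$. Condition (3) places $u_s$ in an interval of length at least $1/(nL)$ inside $[0,Cc_*]$, so it has conditional probability at least $n^{-1-C\theta}$.

Different sets $T$ give disjoint events. Summing over the remaining matching $k$-sets, a run yields a witness of size $k$ with conditional probability at least $n^{-C\theta}$. For small $\theta$, comparison with a binomial variable gives whp at least $n^{1-\tau}$ witnesses of each size. The scan does not involve $\beta$.

*Step 3: Every SVE follows the scan.* Call $v$ *admissible* if, for every $s$, we have $v_s=V_s(x^s)$ with $x^s_r=\sigma_{sr}(v)$ for all but at most one $r$. Every SVE is admissible. Given an admissible $v$, define $i(s)$ by $c_{i(s)}<v_s\le c_{i(s)-1}$. Consider the statement
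$$\mathrm P(d,J'):\qquad |i(s)-j(s)|\le d\quad\text{whenever }\min\{i(s),j(s)\}\le J'.$$

We first prove $\mathrm P(d_0,J)$ with $d_0w=o(1)$. Whp at most $n/L^2$ classes have $u_r>\alpha c_*/2$; call them high. Every other class has $V_r\le\alpha c_*/2+C$ for all weights.

If $\min\{i(s),j(s)\}\le J$, then $u_s\ge c_*-C$, so $v_s\ge\alpha c_*-C$. Thus $v_s$ exceeds by at least $1$ the valuation of every class that is not high, and (2) gives $v_s=V_s[\emptyset]+o(1)$. Only high classes enter while $c_j\ge c_*-2$, so $V_s[B_j]=V_s[\emptyset]+o(1)$ at those steps. Hence also $c_{j(s)}=V_s[\emptyset]+o(1)$, as required.

Next we show that, for $d\ge1$ and $J'\le J$,
$$\mathrm P(d,J')\ \Longrightarrow\ \mathrm P(\lceil d/2\rceil,\ J'-2d-1).$$
Take $s$ with $\min\{i(s),j(s)\}\le J'-2d-1$, so that $i:=i(s)\le J'-d-1$. By $\mathrm P(d,J')$,
$$j(r)\le i-d-2\ \Rightarrow\ v_r>v_s+w,\qquad j(r)\ge i+d+2\ \Rightarrow\ v_r<v_s-w.$$
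At most $(2d+3)L$ classes fall in neither case, and $ne^{-\beta w}\le1$. For $l\in\{j(s)-2,\,j(s)-1\}$, (2) therefore gives
$$|v_s-V_s[B_l]|\le\frac Ln\big((2d+3)L+2\big)\le\frac{dw}2 .$$
By construction, $V_s[B_{j(s)-1}]>c_{j(s)}$ and $V_s[B_{j(s)-2}]\le c_{j(s)-1}$. It follows that $|i(s)-j(s)|\le\lceil d/2\rceil$.

Iteration gives $\mathrm P(1,J')$ with $J-J'\le4d_0+CL$, that is, with $c_{J'}=c_*-1+o(1)$. A witness $T$ entering at step $j$ has three empty steps on each side. So at every admissible $v$, the classes in $B_{j-1}$ lie more than $w$ above $T$, and those outside $B_j$ lie more than $w$ below it.

*Step 4: Indifference and multiplicity.* For $s$ in a witness $T$ we have $V_s[\emptyset]=c_*+o(1)$, hence $u_s=u_*+o(1)$. Matching then gives $\pi_{sr}-v_s=b^*_{sr}+o(1)$ for $r\in T\setminus\{s\}$. Each row of $b^*$ sums to $1$. Provided the exceptional weight of $s$, if any, is inside $T$, (1) and (3) give
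$$(\kappa+1)n\,(v_s-c_j)=\sum_{r\in T\setminus\{s\}}b^*_{sr}x^s_r-1+o(1).\tag{4}$$

Let $v$ be an SVE and $T$ a triple witness. Suppose no $\sigma_{sr}$ inside $T$ lies in $[0.1,0.9]$. The sum in (4) is then within $0.3$ of $1$ for the top class, of $0$ for the bottom class, and of $2$ or $-1$ for the middle class. The middle class would lie above the top or below the bottom, a contradiction. This proves (ii).

For (iii), select a favorite $s$ in each pair witness $\{s,r\}$. In $g$, replace $\sigma_{sr}$ by $\max\{\sigma_{sr},3/4\}$ and $\sigma_{rs}$ by $\min\{\sigma_{rs},1/4\}$. The modified map is continuous and bounded, so it has a fixed point, which is admissible. By (4), $(\kappa+1)n(v_s-v_r)\ge\frac12-o(1)$, so $\sigma_{sr}>3/4$. The modification is therefore inactive and $v$ is an SVE. Different selections give different SVE.

*Step 5: Instability.* Let $W_s:=W_0+\sum_r\sigma_{sr}$, which is proportional to $\Xi_s$. At an SVE, the rows of $Dg$ sum to zero and
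$$\frac{\partial g_s}{\partial v_r}=-\beta\sigma_{sr}\sigma_{rs}\frac{\pi_{sr}-v_s}{W_s}\qquad(r\ne s).$$
Up to a positive scalar, both Jacobians have the form $H=\operatorname{diag}(d_s)(Dg-I)$, with $d_s=1$ or $d_s=W_s/((\kappa+1)n)$. On a witness, $d_s=1+o(1)$. Since $b^*_{sr}+b^*_{rs}=1$ in a triple, the principal block of a triple witness has trace
$$\frac{\beta}{(\kappa+1)n}\sum_{\{s,r\}\subset T}\sigma_{sr}\sigma_{rs}\,(1+o(1))-3+o(1).$$
By Step 4 this tends to infinity, so the block has an eigenvalue with real part at least $1$.

Let $H_0$ be obtained by deleting the entries that link each triple witness to its complement. Then $\|H\|,\|H_0\|\le n\beta$ and $\|H-H_0\|\le n\beta e^{-\beta w}$. The spectra of two $n\times n$ matrices can be matched within distance
$$4(\|H\|+\|H_0\|)^{1-1/n}\|H-H_0\|^{1/n}$$
(Bhatia, 1997, Theorem VIII.1.5). Here this is at most $8n\beta e^{-\beta w/n}=o(1)$, uniformly in $\beta\ge n^2$. This proves (i). □

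Theorems 5 and 6 of Jehiel and Satpathy (2026a) produce stable equilibria in a given tree by raising or lowering singleton payoffs far enough. Proposition 1 shows that no fixed shift $z$ achieves this as the number of classes grows.

## C Limit equilibria and small groups of classes

Exact thresholds require a count of all SVE at high sensitivity. This section provides the deterministic part of that count. For strict equilibria, the connection with stable SVE is already in Jehiel and Satpathy (2026a,b).

For a finite set $T$, let $\mathcal Q_T$ be the set of choice profiles $q=(q^s_\omega)$ on *all* nonempty subsets of $T$. Let $G:\mathcal Q_T\to\mathbb R^T$ be smooth. The tree itself has $g=G\circ\sigma$, where
$$G_s(q)=\frac{\sum_{\omega\ni s}p(\omega)q^s_\omega\pi_s(\omega)}{\sum_{\omega\ni s}p(\omega)q^s_\omega}.$$

Let $P$ be an ordered partition of $T$, best block first, and let $x$ be a vector of scores vanishing at the first member of each block. The profile $q(P,x)$ chooses from the best available block with probabilities proportional to $e^{x_s}$. It is a *limit equilibrium* if $G(q(P,x))$ is constant on blocks and the block values are weakly decreasing.

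Let $\Gamma_P(x)$ list the differences $G_s-G_{s'}$ at $q(P,x)$, where $s'\ne s$ is the first member of the block of $s$. Call $G$ *regular* if, at every limit equilibrium, the block values are distinct and $D\Gamma_P$ has no eigenvalue on the imaginary axis. A limit equilibrium is *stable* if $D\Gamma_P$ is Hurwitz or all blocks are singletons.

**Lemma C.1.** *A regular map $G$ has finitely many limit equilibria. Moreover:*

*(i) Every map sufficiently $C^1$-close to $G$ is regular. Its limit equilibria correspond one-to-one to those of $G$, with the same partitions and stability.*

*(ii) For all large $\beta$, the rest points of $\dot v=G(\sigma(v))-v$ correspond one-to-one to the limit equilibria $q$ and converge to $G(q)$. A rest point is stable if $q$ is stable, and linearly unstable otherwise.*

*Proof.* The profiles $q(P,x)$ form the closure of the set of logit profiles. Such a profile is a limit equilibrium exactly when
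$$q^s_{\{s,r\}}>0\ \Rightarrow\ G_s(q)\ge G_r(q).$$
This condition is closed in $(G,q)$. Hence every limit equilibrium of a nearby map is close to one of $G$, say $q(P,x)$. It has the same partition, because mixing within blocks is interior and block values are distinct. The implicit function theorem for $\Gamma_P$ gives finiteness and (i).

The same condition holds at every accumulation point of rest-point profiles as $\beta\to\infty$. Near a limit equilibrium, write $v_s=c_j+x_s/\beta$ on the $j$th block, whose first member is $s_j$. Up to errors exponentially small in $C^1$, the dynamics are
$$\dot c_j=G_{s_j}(q(P,x))-c_j,\qquad \dot x=\beta\,\Gamma_P(x)-x.$$
After division of the second equation by $\beta$, the implicit function theorem gives exactly one nearby rest point. Up to an exponentially small error, its Jacobian is
$$\begin{pmatrix}-I&O(1)\\0&\beta(D\Gamma_P+o(1))\end{pmatrix}.$$
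The resolvent of this matrix is uniformly bounded on the imaginary axis, so the error moves no eigenvalue across that axis. □

For a pair, let $\psi(t):=G_1-G_2$ at $q^1_{\{1,2\}}=t$. Regularity means that $\psi(0)\psi(1)\ne0$ and all zeros of $\psi$ are simple. A regular pair always has a stable limit equilibrium: either $\psi(1)>0$, or $\psi(0)<0$, or $\psi$ crosses zero downward.

We call a regular pair *tied* if its only limit equilibrium is interior. We call it *bistable* if it has two strict limit equilibria and exactly one interior one, which is then unstable.

The groups of classes met below are approximated by the linear maps
$$G^{a,b}_s(q):=a_s+\sum_{r\ne s}b_{sr}\,q^s_{\{s,r\}},\qquad s=1,\dots,k,\qquad a_1=0.$$
For $k\in\{2,3\}$, let
$$\mathcal A_k:=\{(a,b):\max_s a_s-\min_s a_s\le2\|b\|_1+2\}.$$
Outside $\mathcal A_k$, the widest gap between consecutive values of $a$ splits the classes into two groups whose values differ by more than $1$ at every profile.

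Let $U$ be the set of parameters for which $k=3$ and $G^{a,b}$ is regular with no stable limit equilibrium. It is a cone. With $Z$ a standard normal vector in $\mathbb R^6$, define the absolute constant
$$\chi:=\mathbb E\operatorname{Leb}\{a:(a,Z)\in U\}.$$

**Lemma C.2.** *For $k\le3$, the map $G^{a,b}$ is regular for almost every $(a,b)$. Moreover, $U\subseteq\mathcal A_3$ and $0<\chi<\infty$.*

*Proof.* Fix $b$ with every $b_{sr}+b_{rs}\ne0$. Differentiation gives
$$\operatorname{Tr}D\Gamma_P=\sum_{\{s,r\}\text{ in one block}}(b_{sr}+b_{rs})\,q^s_{\{s,r\}}q^r_{\{s,r\}}.\tag{5}$$
For a block of size two, $D\Gamma_P$ is thus a nonzero scalar, and the equilibrium mixing probability is affine in $a$. Equality of two block values imposes a nontrivial affine equation on $a$.

For a block of size three, the equilibrium equation expresses $a$ as a smooth function of $x\in\mathbb R^2$. Sard's theorem excludes singular $D\Gamma_P$ for almost every $a$. Purely imaginary eigenvalues require (5) to vanish. Since (5) is a nonzero analytic function of $x$, its zero set is null, and so is the corresponding set of $a$.

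A regular triple outside $\mathcal A_3$ splits into a singleton and a regular pair, so it has a stable limit equilibrium. Thus $U\subseteq\mathcal A_3$ and $\chi<\infty$.

Near $(0,b^*)$, no strict ranking is a limit equilibrium, by the comparison in Step 4 of Proposition 1. Every other partition has positive trace in (5). Almost every parameter near $(0,b^*)$ therefore lies in $U$, and $\chi>0$. □

## D Thresholds and critical menu sizes

In this section we work in the centered model and allow $\varepsilon$ to depend on $n$. Overtaking one rival changes the average payoff of a class by an amount of order
$$\delta:=\varepsilon n^{-m/2}.$$
We assume throughout that $\delta=O(n^{-3/2})$, which includes fixed $\varepsilon$ when $m\ge3$. Define
$$\varsigma(t):=\frac{(m-1)!}{\sqrt{(m-2)!}}\,\frac{t^{(m-2)/2}}{\kappa+t^{m-1}},$$
$$\lambda_2:=\frac{n^2\delta}{2\sqrt\pi}\int\varphi(u)^2\varsigma(\Phi(u))\,du,\qquad \lambda_3:=\frac{\chi\, n^3\delta^2}{6}\int\varphi(u)^3\varsigma(\Phi(u))^2\,du.$$

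### D.1 Clusters

For sets $A,R$ not containing $s$, let $Y_{s,R}(A)$ be the sum of $\xi_{s,\omega}$ over the $m$-menus with $R\cup\{s\}\subseteq\omega\subseteq A\cup R\cup\{s\}$. Put
$$W(A):=W_0+\binom{|A|}{m-1},\qquad h_s(A):=\frac{\varepsilon Y_{s,\emptyset}(A)}{W(A)}.$$
A class that beats exactly $A$ earns $u_s+h_s(A)$. Let $A_s:=\{r:u_r<u_s\}$ and $y_s:=u_s+h_s(A_s)$.

Let $\mathcal E$ be the event on which every interval of length $t$ contains at most $nt+L^2$ of the $u_s$, and
$$|Y_{s,R}(A)|\le Ln^{(m-1-|R|)/2}(1+d),\qquad |Y_{s,\emptyset}(A)-Y_{s,\emptyset}(A_s)|\le Ln^{(m-2)/2}d\tag{6}$$
for all $s$, all $A$ and all $|R|\le2$, where $d=|A\triangle A_s|$.

Then $\mathbb P(\mathcal E^c)=O(n^{-\infty})$, meaning smaller than every power of $n$. The interval condition follows from Chernoff's bound for the spacings of the $\Phi(u_s)$. For (6), condition on $u$. The two variances are at most $n^{m-1-|R|}$ and $dn^{m-2}$, and there are at most $n^d$ sets at distance $d$, so a union bound applies. On $\mathcal E$,
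$$|y_s-u_s|\le CL/n,\qquad |h_s(A)-h_s(A_s)|\le C\delta L\,|A\triangle A_s|.\tag{7}$$

Put $\eta:=\delta L^4$ and join $s$ to $r$ if $|y_s-y_r|\le\eta$. The components are called *clusters*. The *base* $A_T$ of a cluster $T$ is the union of the lower clusters.

For any set $T$ with first member $\ell$, and any $A$ disjoint from $T$, define $\vartheta(T,A)=(a,b)$ by
$$a_s:=\frac{u_s+h_s(A)-u_\ell-h_\ell(A)}{\delta},\qquad b_{sr}:=\frac{\varepsilon Y_{s,\{r\}}(A)}{\delta W(A)}.$$
For a cluster, write $\vartheta(T):=\vartheta(T,A_T)$. For a Borel set $U'\subseteq\mathcal A_k$ and a standard normal vector $Z$, let
$$\nu_k(U'):=\int\varphi(u)^k\,\mathbb E\operatorname{Leb}\{a:(a,\varsigma(\Phi(u))Z)\in U'\}\,du<\infty.$$

**Lemma D.1.** *(i) For fixed $k$ and $C_0$, the $y$-values of $k$ given classes have diameter at most $C_0\eta$ with probability $O(\eta^{k-1})+O(n^{-\infty})$.*

*(ii) Fix $k\in\{2,3\}$, disjoint $k$-sets $T_1,\dots,T_j$, and Borel sets $U_1,\dots,U_j\subseteq\mathcal A_k$. The event $E$ that each $T_i$ is a cluster with $\vartheta(T_i)\in U_i$ satisfies*
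$$\mathbb P(E)=\delta^{(k-1)j}\Big(\prod_i\nu_k(U_i)+o(1)\Big)+O(n^{-\infty}).$$

*Proof.* The base of a cluster depends on the variables whose law we need, so we construct a substitute. Call the first member $\ell_i$ of $T_i$ its leader, and the other members followers. In (i), take $j=1$.

Give each follower the $u$-value of its leader. Recompute $A_s$ and $y_s$ for the non-followers, obtaining $\hat y_s$, and give each follower its leader's $\hat y$. Put
$$A^i:=\{r:\hat y_r<\hat y_{\ell_i}\},\qquad (a^i,b^i):=\vartheta(T_i,A^i).$$

Let $\mathcal G$ be generated by the $u$-values of non-followers and by all $\xi_{s,\omega}$ except those with $s\in T_i$ and $|\omega\cap T_i|\ge2$ for some $i$. The sets $A^i$ and the numbers $h_s(A^i)$, $s\in T_i$, are $\mathcal G$-measurable. Given $\mathcal G$, the coordinates of all the $(a^i,b^i)$ are independent. A follower's $a^i_s$ has density
$$a\mapsto\delta\,\varphi\big(u_{\ell_i}+h_{\ell_i}(A^i)-h_s(A^i)+\delta a\big).\tag{8}$$
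Each $b^i_{sr}$ is centered normal with standard deviation $\varsigma(|A^i|/n)+o(1)$.

The sets $A^i$ do not depend on the followers' noise. At a cost $O(n^{-\infty})$, we may therefore add to $\mathcal E$ the conditions $\|b^i\|_1\le L$ and $|h_s(A^i)|\le CL/n$ for followers $s\in T_i$.

On $\mathcal E$, (7) gives $|\hat y_s-y_s|\le C\delta L$ for non-followers, and hence $|A^i\triangle A_{\ell_i}|\le CL^2$. Suppose either $y_s-y_{\ell_i}$ or $\delta a^i_s$ is $O(\eta)$ for a follower $s\in T_i$. Then $|u_s-u_{\ell_i}|\le CL/n$, so $|A^i\triangle A_s|\le CL^2$, and (7) yields
$$y_s-y_{\ell_i}=\delta a^i_s+O(\delta L^3).\tag{9}$$
Since the density (8) is at most $\delta$, this proves (i).

For (ii), let $\hat E$ be the event that $(a^i,b^i)\in U_i$ for all $i$. Let $\mathcal I\in\mathcal G$ be the event that no leader's $\hat y$ is within $10\eta$ of that of another non-follower. By (i), $\mathbb P(\mathcal I^c)=O(n\eta)+O(n^{-\infty})$.

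On $\mathcal E\cap\mathcal I$, either of $E$ and $\hat E$ implies that every $T_i$ is a cluster with base $A^i$; for $\hat E$ this follows from (9). So the two events coincide there. On $\mathcal E$, either event also forces every $\delta a^i_s$ to be $O(\eta)$, which has probability $O(\eta^{(k-1)j})$ given $\mathcal G$. Hence
$$|\mathbb P(E)-\mathbb P(\hat E)|\le Cn\eta\cdot\eta^{(k-1)j}+O(n^{-\infty})=o(\delta^{(k-1)j})+O(n^{-\infty}).$$

Finally, the $h$-terms in (8) and the differences $|A^i|/n-\Phi(u_{\ell_i})$ tend to zero in probability. The sections of $\mathcal A_k$ at fixed $b$ have measure at most $C(1+\|b\|_1)^{k-1}$, and the $u_{\ell_i}$ are independent. Dominated convergence gives $\delta^{-(k-1)j}\mathbb P(\hat E)\to\prod_i\nu_k(U_i)$. □

Since $n^4\eta^3\to0$, whp no cluster has more than three members. The next lemma shows that equilibria and long-run play both respect the order of the clusters. Call $\Lambda\subseteq\mathcal Q_{\mathcal S}$ *self-generating* if it lies in the closed convex hull of $\sigma(G(\Lambda))$.

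**Lemma D.2.** *On $\mathcal E$ and for large $n$, every limit equilibrium $q$ of the tree satisfies $\|G(q)-y\|_\infty\le\eta/4$. For $\beta\ge n^2$, so does every member of a self-generating set.*

*Proof.* A logit profile is a mixture of strict rankings, obtained by adding independent Gumbel variables to $\beta v$. Every $q$ in the statement is therefore such a mixture. If $A$ is the random set ranked below $s$, then
$$G_s(q)=u_s+\frac{\mathbb E[W(A)h_s(A)]}{\mathbb E[W(A)]}.$$
The values of $W$ differ by a bounded factor, so (7) gives
$$|G_s(q)-y_s|\le C\delta L\sum_{r\ne s}\big|q^s_{\{s,r\}}-\mathbf 1\{u_r<u_s\}\big|.$$

Let $\Delta$ be the supremum of $\|G(q)-y\|_\infty$ over the profiles considered. A term with $|u_r-u_s|>2\Delta+CL/n$ is zero at a limit equilibrium, and at most $e^{-\beta/n}$ on a self-generating set. Thus $\Delta\le C\delta L(n\Delta+L^2)$. Since $n\delta L\to0$, we get $\Delta\le C\delta L^3\le\eta/4$. □

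### D.2 Poisson laws

**Proposition 2** (Thresholds for the three regimes)**.** *In the centered model with $\delta=O(n^{-3/2})$, the following hold.*

*(i) With probability $e^{-\lambda_3}+o(1)$, a stable SVE exists for all large $\beta$. With probability $1-e^{-\lambda_3}+o(1)$, every SVE is linearly unstable for all large $\beta$.*

*(ii) Suppose $\lambda_2\to\lambda\in[0,\infty)$. There are random integers $N,M$, converging jointly in law to independent Poisson variables of mean $\lambda$, with the following property. Whp, for all large $\beta$, there are exactly $3^M$ SVE, of which exactly $2^M$ are stable. The limit of each stable SVE has exactly $N$ tied pairs.*

*(iii) Suppose $\lambda_2\to\infty$. Whp there are $3^{(1+o(1))\lambda_2}$ SVE for all large $\beta$, and at least $(1-o(1))\lambda_2$ disjoint pairs are tied in every LSVE.*

*Proof. Step 1: Factorization.* Work on $\mathcal E$, with all clusters of size at most three. If a profile always chooses from the highest available cluster $T$, according to some $q\in\mathcal Q_T$, the payoff of $s\in T$ is
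$$G^T_s(q)=u_s+\varepsilon\,\frac{\sum_{R\subseteq T\setminus\{s\}}q^s_{R\cup\{s\}}\,Y_{s,R}(A_T)}{W_0+\sum_{R\subseteq T\setminus\{s\}}q^s_{R\cup\{s\}}\binom{|A_T|}{m-1-|R|}}.\tag{10}$$
Here $|A_T\triangle A_s|\le CL^2$, and the denominator is $W(A_T)(1+O(1/n))$ in $C^1$. By (6), the terms with $|R|=0,1,2$ contribute $O(\delta L^3n^{(1-|R|)/2})$.

After subtraction of a common constant, $G^T/\delta$ is therefore within $O(L^3/\sqrt n)$ of $G^{\vartheta(T)}$ in $C^1$. Using (7), we also have $|G^T_s-y_s|\le\eta/4$ at every profile.

Split each pair or triple with $\vartheta(T)\notin\mathcal A_{|T|}$ at its widest gap. Across that gap, the values of $G^T$ differ by at least $\delta/2$ at every profile. Call the resulting pieces and the unsplit clusters *cells*. Define their maps by (10), with the union of the lower cells as base.

By Lemma D.2 and these separations, the limit equilibria of the tree are exactly the concatenations of one limit equilibrium from each cell. The matrix $D\Gamma_P$ is block diagonal across cells. So the tree is regular if all cells are, and a concatenation is stable exactly when all its parts are.

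*Step 2: Regularity.* For a fixed pair, base and noise, $\psi$ is $u_1-u_2$ plus a function not depending on $u$. By Sard's theorem, all pair cells are almost surely regular. Each has at most four limit equilibria, since $\psi$ has a quadratic numerator.

By Lemma D.1, the expected number of triple cells is $O(n^3\delta^2)+o(1)=O(1)$. Given $\gamma>0$, Lemma C.2 supplies a compact set of regular parameters whose complement in $\mathcal A_3$ has $\nu_3$-measure below $\gamma$. With probability $1-O(\gamma)-o(1)$, all triple cells have parameters in this set, on which Lemma C.1(i) applies uniformly.

Since $\gamma$ is arbitrary, whp the tree is regular, and a triple cell lacks a stable limit equilibrium exactly when $\vartheta(T)\in U$. The total number of limit equilibria of triple cells is bounded in probability. Lemma C.1(ii) now describes all SVE for large $\beta$.

*Step 3: Triples.* Singletons and regular pairs always have a stable limit equilibrium. Whp, a stable SVE therefore exists exactly when no cluster has $\vartheta(T)\in U$.

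Because $U$ is a cone, $n^3\delta^2\nu_3(U)/6=\lambda_3$. By Lemma D.1, the $j$th factorial moment of the number of such clusters is $\lambda_3^j+o(1)$. The method of moments, along subsequences on which $\lambda_3$ converges, proves (i).

*Step 4: Pairs.* A linear pair has
$$\psi(t)=-a_2-b_{21}+(b_{12}+b_{21})t.$$
It has an interior zero for $a_2$ in an interval of length $|b_{12}+b_{21}|$. It is then tied if $b_{12}+b_{21}<0$ and bistable if $b_{12}+b_{21}>0$. Every other regular linear pair has a single, strict limit equilibrium.

If the two coefficients are independent centered normals with standard deviation $\varsigma$, then $\mathbb E(b_{12}+b_{21})^\pm=\varsigma/\sqrt\pi$. Let $N$ and $M$ count the pair clusters whose linear maps are tied and bistable, respectively. By Lemma D.1, their joint factorial moment of order $(i,j)$ is $(1+o(1))\lambda_2^{i+j}+o(1)$.

The compactness argument of Step 2 shows that the expected number of pair clusters whose exact and linear maps differ in type is $o(\lambda_2)+o(1)$. Split triples contribute $O(n^3\eta^2)+o(1)=o(\lambda_2)+o(1)$ further pairs in expectation.

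If $\lambda_2\to\lambda<\infty$, then whp there are no such exceptions and no triple clusters, and the method of moments gives (ii). If $\lambda_2\to\infty$, Chebyshev's inequality gives $N/\lambda_2\to1$ and $M/\lambda_2\to1$ in probability. Exceptional pairs and triple cells change the logarithm of the number of SVE by $o(\lambda_2)$, which gives (iii). □

Indifference and indeterminacy each require two classes within about $\delta$ of one another. They differ only in the sign of $b_{12}+b_{21}$, so they appear together and with equal intensity. Instability requires three such classes and appears later.

## E Stochastic learning

We now turn to the averaging learner of Jehiel and Satpathy (2026b). In period $k$ she draws a menu $\omega_k$ and chooses $s_k$ by logit at her valuations $v_k$. Her reward $r_k$ is $\pi_{s_k}(\omega_k)$ plus i.i.d. noise that is bounded, centered and nondegenerate. If $N_k(s)$ counts her earlier choices of $s$, then
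$$v_k(s)=\frac{v_0(s)+\sum_{t<k}\mathbf 1\{s_t=s\}\,r_t}{1+N_k(s)}.$$

**Proposition 3** (Convergence of learning)**.** *(i) In the setting of Proposition 1, prescribe any $\beta=\beta_n\ge n^2$. Whp the tree is such that, from every $v_0$, the valuations almost surely fail to converge.*

*(ii) In the setting of Proposition 2, the same failure occurs for all large $\beta$ with probability at least $1-e^{-\lambda_3}-o(1)$.*

*(iii) In the setting of Proposition 2, suppose $\lambda_3\to0$. Whp, for all large $\beta$ and every $v_0$, the valuations converge almost surely to a stable SVE.*

*Proof. Step 1: Unstable SVE are not limits.* This step is standard; compare Jehiel and Satpathy (2026b) and Satpathy (2026). Put $q_k:=k^{-1}\sum_{t<k}\sigma(v_t)$. The martingale law of large numbers gives $v_k-G(q_k)\to0$, so any limit of $v_k$ is an SVE.

Let $f_k(s):=(1+N_k(s))/(n+k)$. The vector $(f_k(s)v_k(s),f_k(s))_s$ is a stochastic approximation with step $1/(n+k+1)$. In the coordinates $(v,f)$, its mean field is
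$$\dot v_s=\frac{\Xi_s(v)}{f_s}\big(g_s(v)-v_s\big),\qquad \dot f_s=\Xi_s(v)-f_s.$$
At a rest point, the Jacobian is block triangular and has $Dg-I$ as a diagonal block.

Pemantle (1990, Theorem 1) shows that a recursion with smooth drift, steps of order $1/k$ and bounded martingale noise almost surely does not converge to a given linearly unstable rest point. His hypothesis is that, near that point, the positive part of the noise in every unit direction has conditional mean bounded away from zero. It holds here because the random class choice and reward make the noise covariance nondegenerate on the state space $\{\sum_s f_s=1\}$.

It remains to check that the SVE are finite in number. In (ii) this follows whp from Lemma C.1. In (i), fix $\xi$. The equation $v=g(v)$ expresses $u$ as a smooth function of $v$. By Sard's theorem the SVE are almost surely isolated, and they form a compact set. Parts (i) and (ii) now follow from Propositions 1 and 2.

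*Step 2: Reduction to pairs.* If $\lambda_3\to0$, then whp all cells are singletons or regular pairs. Fix such a tree. We have
$$q_{k+1}-q_k=\frac{\sigma(G(q_k))-q_k+o(1)}{k+1}.$$
The limit set $\Lambda$ of $(q_k)$ is thus almost surely compact, connected and invariant for $\dot q=\sigma(G(q))-q$, and the flow on $\Lambda$ has no proper attractor (Benaïm, 1999, Propositions 4.1 and 5.3 and Theorem 5.7).

Invariance gives $q(0)=\int_0^\infty e^{-t}\sigma(G(q(-t)))\,dt$, so $\Lambda$ is self-generating. By Lemma D.2, profiles in $\Lambda$ respect the order of the clusters up to an error exponentially small in $\beta$. For large $\beta$, valuations in different cells therefore differ by at least $\delta/4$ on $\Lambda$.

For each pair cell $T$, put $t_T:=q^1_T$. Let $Q(t)$ be the profile that chooses from the highest available cell, with these probabilities inside pairs. It is affine in $t=(t_T)$. The remainder $\zeta:=q-Q(t)$ satisfies $\dot\zeta=R(G(q))-\zeta$, where $R(v)$ is the same remainder computed for $\sigma(v)$. Both $R$ and $DR$ are exponentially small on $G(\Lambda)$.

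Let $S:=\max_\Lambda\|\dot q\|$, and let $e_\beta$ denote exponentially small bounds. Along complete orbits in $\Lambda$, we obtain $\|\zeta\|\le e_\beta$ and $\|\dot\zeta\|\le e_\beta S$. With $F_T(t):=(1+e^{-\beta\psi_T(t)})^{-1}-t$, it follows that
$$\dot t_T=F_T(t_T)+O(e_\beta),\qquad \ddot t_T=F_T'(t_T)\,\dot t_T+O(e_\beta S).\tag{11}$$

*Step 3: The limit set is a point.* Choose $c>0$ so that no $\psi_T$ has a zero within $2c$ of an endpoint. For large $\beta$, we claim that $|F_T(t)|\le c$ implies $|F_T'(t)|\ge\frac12$.

Within $2c$ of an endpoint, $F_T'=-1+o(1)$. Elsewhere, $|F_T|\le c$ puts the logit probability in $[c,1-c]$, so $\psi_T=O(1/\beta)$. Since the zeros of $\psi_T$ are simple, $|F_T'|$ is then of order $\beta$. This proves the claim.

On $\Lambda$ we must have $|F_T(t_T)|\le c$. Otherwise, by (11), the flow would cross some attained level of $t_T$ strictly and in one direction only, and $\Lambda$ would contain a proper attractor.

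By connectedness, $F_T'(t_T)$ has constant sign on $\Lambda$, with modulus at least $\frac12$. Variation of constants in the second equation of (11), forward or backward in time, gives $|\dot t_T|=O(e_\beta S)$. Hence $S=O(e_\beta S)$, and $S=0$ for large $\beta$.

Thus $\Lambda$ is a connected subset of the finite set of rest points, and $v_k$ converges to an SVE. By Step 1 and Lemma C.1, that SVE is almost surely stable. □

## F Additional Illustrations

### F.1 Example: Independent payoffs

Let $m=2$, and draw every payoff independently from the standard normal law. No cyclic structure is built into the tree. Nevertheless, for any prescribed $\beta\ge n^2$, whp every SVE is linearly unstable and the averaging learner almost surely does not converge. Her choice probabilities do not converge either: if they did, then $q_k$ would converge, and so would $v_k$.

### F.2 Example: Leaving the bandit benchmark

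In the centered model with $m=2$,
$$\lambda_2=\frac{n\varepsilon}{2\sqrt\pi}\int\frac{\varphi^2}{\kappa+\Phi},\qquad \lambda_3=\frac{\chi\,n\varepsilon^2}{6}\int\frac{\varphi^3}{(\kappa+\Phi)^2}.$$
The bandit prediction of a unique SVE with a strict limiting ranking survives with probability $e^{-2\lambda_2}+o(1)$. It breaks down when $\varepsilon$ is of order $1/n$.

For $1/n\ll\varepsilon\ll1/\sqrt n$, there are many ties and many stable equilibria, but learning still converges. At $\varepsilon=x/\sqrt n$, a stable SVE exists with limiting probability $e^{-cx^2}$, where $c>0$ depends only on $\kappa$. For fixed $\varepsilon>0$ that probability tends to zero by Proposition 1. The intermediate range $1/\sqrt n\ll\varepsilon\ll1$ is not covered by either proposition.

## References

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*, Lecture Notes in Mathematics 1709, pages 1–68. Springer.

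Bhatia, R. (1997). *Matrix Analysis*. Springer.

Daskalakis, C., Dimakis, A. G., and Mossel, E. (2011). Connectivity and equilibrium in random games. *Annals of Applied Probability*, 21(3):987–1016.

Galla, T. and Farmer, J. D. (2013). Complex dynamics in learning complicated games. *Proceedings of the National Academy of Sciences*, 110(4):1232–1236.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 24(3):234–248.

Jehiel, P. and Samet, D. (2007). Valuation equilibrium. *Theoretical Economics*, 2(2):163–185.

Jehiel, P. and Satpathy, A. (2026a). Coarse Q-learning: Indifference, indeterminacy, and instability. arXiv:2412.09321, with Online Appendix.

Jehiel, P. and Satpathy, A. (2026b). Learning to choose with categories: Theory and an application to algorithmic prominence. arXiv:2412.09321, December 2026 revision.

May, R. M. (1972). Will a large complex system be stable? *Nature*, 238:413–414.

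Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18(2):698–712.

Satpathy, A. (2026). Coarse learning in Markov decision problems. arXiv:2612.17088.
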